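# A short proof of the outlier loss gap via differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector often flags the samples on which a trained model has high loss. Du, Jia and Song showed that differentially private training preserves a gap between the loss on an outlier and the loss on normal data, even when the training set is contaminated. We give a short, self-contained proof of their theorem. It follows the gap as a single function of the training set and uses privacy only once, with no group privacy, union bound or cited concentration inequality. The resulting bound is slightly stronger than the original.

## 1 Introduction

A model fitted to normal data should explain an outlier poorly, which makes its loss a natural anomaly score. This can fail if outliers enter the training set and the model learns them too. Backdoor attackers insert such samples on purpose.

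Differential privacy limits the influence of each training record. Du, Jia and Song [1, Theorem 2] used it to bound from below the difference between the expected loss on an outlier and on normal data. Their bound has three error terms, which account for the bias of the learner, the randomness of the clean sample and the contamination. The last two have the form given by McDiarmid's inequality and by group privacy, applied to each of the two losses.

**Our contribution.** First, we prove the theorem directly from the definitions. We subtract the two losses at the outset and bound the effect of one edit of the training set on their difference. This one estimate controls both contamination and sampling error. Second, the proof gives a bound that is linear in the number of contaminating records and holds for all choices of them at once. Finally, a separate example shows that the sampling term cannot even be halved, so some concentration step is unavoidable. The whole proof is in Section 4. Its elementary ingredients are classical and are credited in Section 6.

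## 2 Preliminary

A dataset is a finite multiset of records. An *edit* adds, removes or replaces one record, and two datasets are *adjacent* if they are one edit apart. All functions and algorithms are assumed measurable.

**Definition 1 (Differential privacy [2]).** Let $\epsilon,\delta\ge0$. A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if every event $O$ and all adjacent $d,d'$ satisfy
$$\Pr[\mathcal A(d)\in O]\le e^\epsilon\Pr[\mathcal A(d')\in O]+\delta. \tag{1}$$

In [1], adjacent datasets are those that differ in one record. Section 5 shows that the theorem of [1] requires this to include both additions and replacements, as it does here.

## 3 From differential privacy to a loss gap

**Notations.** We write $\mathcal Z$ for the set of possible records, $\mathcal H$ for the set of hypotheses, and $l:\mathcal H\times\mathcal Z\to[0,1]$ for the loss. A learner $\mathcal A$ maps each dataset to a random hypothesis. The clean sample $S=\{z_1,\dots,z_n\}$ consists of $n\ge1$ independent draws from a distribution $\mathcal D$. The oracle hypothesis $h^*$ of $\mathcal D$ minimizes $\mathbb E_{z\sim\mathcal D}\,l(h,z)$. The next two notions are from [1].

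**Definition 2 (Outlier).** Given a threshold $T$, a record $\tilde z$ is an outlier for $\mathcal D$ if
$$l(h^*,\tilde z)-\mathbb E_{z\sim\mathcal D}\,l(h^*,z)\ge T. \tag{2}$$

**Definition 3 (UAERM).** The learner performs uniformly asymptotic empirical risk minimization with rate $\xi=\xi(n,\epsilon,\delta)$ if, for every $\mathcal D$ and every $z\in\mathcal Z$,
$$\big|\mathbb E_{S\sim\mathcal D^n}\mathbb E_{h\sim\mathcal A(S)}\,l(h,z)-l(h^*,z)\big|\le\xi. \tag{3}$$

Fix an outlier $\tilde z$. Define the *gap* of a hypothesis $h$ and of a dataset $d$ by
$$g(h)=l(h,\tilde z)-\mathbb E_{z\sim\mathcal D}\,l(h,z),\qquad G(d)=\mathbb E_{h\sim\mathcal A(d)}\,g(h).$$

**Theorem 1.** *Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private and UAERM with rate $\xi$. Let $\gamma\in(0,1)$ and put $\eta=e^\epsilon-1+\delta$. With probability at least $1-\gamma$ over $S\sim\mathcal D^n$, for every $c\ge0$ and every dataset $S'$ obtained from $S$ by $c$ edits,*
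$$G(S')\ge T-2\xi-\eta\sqrt{2n\log\frac1\gamma}-2c\eta. \tag{4}$$
*In particular, on this event, if $S'=S\cup U$ and $U$ consists of any $c$ outliers, then*
$$G(S')\ge T-2\left(\xi+\sqrt{\frac{n(e^\epsilon-1+\delta)^2}{2}\log\frac2\gamma}+e^{c\epsilon}-1+ce^{c\epsilon}\delta\right). \tag{5}$$

Inequality (5) is the theorem of Du, Jia and Song. Their statement leaves $\tilde z$ unquantified, and we take it to be any outlier fixed before $S$ is drawn. It may belong to $U$, as in outlier detection, or be a new record, as in novelty detection. The set $U$ may be chosen by an attacker who has seen $S$.

## 4 Proof of Theorem 1

**One edit.** Probabilities are at most $1$, so by (1) an edit changes the probability of any event by at most $\eta$. Since $g$ takes values in $[-1,1]$, we have $G(d)=-1+\int_{-1}^1\Pr[g(\mathcal A(d))>u]\,du$. Hence
$$|G(d)-G(d')|\le2\eta\qquad\text{for adjacent }d,d'. \tag{6}$$

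**The mean.** Let $G_k(z_1,\dots,z_k)$ be the average of $G(S)$ over $z_{k+1},\dots,z_n$. Thus $G_n=G(S)$ and $G_0=\mathbb E\,G(S)$. Using (3) once at $\tilde z$ and once averaged over $z\sim\mathcal D$, and then using (2), we get
$$G_0\ge g(h^*)-2\xi\ge T-2\xi. \tag{7}$$

**Averaging out one record.** Fix $z_1,\dots,z_{k-1}$ and regard $G_k$ as a function of $z_k\sim\mathcal D$. Its mean is $G_{k-1}$. By (6), averaged over the later records, its values lie in an interval of length $2\eta$.

The function $\psi(\lambda)=\log\mathbb E_{z_k}e^{-\lambda G_k}$ has $\psi(0)=0$ and $\psi'(0)=-G_{k-1}$. Its second derivative is the variance of $G_k$ when $\mathcal D$ is reweighted in proportion to $e^{-\lambda G_k}$. This is at most $\eta^2$, because $G_k$ stays within $\eta$ of the midpoint of the interval. Integrating twice gives $\psi(\lambda)\le-\lambda G_{k-1}+\lambda^2\eta^2/2$. Exponentiating and averaging over $z_1,\dots,z_{k-1}$,
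$$\mathbb E\,e^{-\lambda G_k}\le e^{\lambda^2\eta^2/2}\,\mathbb E\,e^{-\lambda G_{k-1}}. \tag{8}$$

**The bound.** If $\eta=0$, then $G$ is constant by (6), and (7) gives (4). Otherwise put $t=\eta\sqrt{2n\log(1/\gamma)}$ and $\lambda=t/(n\eta^2)$. By Markov's inequality and (8) for $k=n,\dots,1$,
$$\Pr[G(S)<G_0-t]\le e^{\lambda(G_0-t)}\,\mathbb E\,e^{-\lambda G_n}\le e^{-\lambda t+n\lambda^2\eta^2/2}=\gamma.$$
Outside this event, (6) and (7) show that every $S'$ obtained by $c$ edits satisfies
$$G(S')\ge G(S)-2c\eta\ge T-2\xi-t-2c\eta.$$
This is (4). It implies (5), because $\log(1/\gamma)\le\log(2/\gamma)$, $c(e^\epsilon-1)\le e^{c\epsilon}-1$ and $c\delta\le ce^{c\epsilon}\delta$. ∎

## 5 An example

This section is not needed for the proof. It explains the adjacency convention and the presence of the square-root term.

**Proposition 2.** *For some $n,\delta,\gamma$ there are a learning problem and a UAERM learner, $(0,\delta)$-differentially private for additions and removals, such that (5) with $\epsilon=c=0$ fails with probability greater than $\gamma$.*

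The proof uses a theorem of Weiss [11]. If $n$ balls fall independently and uniformly into $n$ cells and $K$ cells stay empty, then $(K-\mathbb EK)/\sqrt n$ converges in distribution to $\mathcal N(0,e^{-1}-2e^{-2})$.

**Set-up.** Let $\mathcal Z=\{0,1,\dots,n\}$, $\mathcal H=[0,1]$ and $l(h,z)=(h-\mathbf 1[z=0])^2$. The oracle hypothesis of a distribution $P$ is $P(0)$. For a dataset $d$ with $N_j$ copies of $j$, put
$$Y(d)=N_0+\sum_{j=1}^n|N_j-1|.$$
If $d$ has $n$ records, then $Y=2K$, where $K$ counts the $j\ge1$ with $N_j=0$. Let $m=2n(1-1/n)^n$, $a=n^{-3/5}$ and $r=\lceil n^{1/5}\rceil$.

The learner computes the mean $\bar h$ of $r$ independent coins of bias $\min\{1,N_0/n\}$. It outputs $1$ with probability $p(d)=\min\{1,a(m-Y(d))_+\}$, and outputs $\bar h$ otherwise.

**Privacy.** An addition or removal changes $p$ by at most $a$ and the bias of each coin by at most $1/n$. Coupling these random choices gives $(0,\delta)$-privacy with $\delta=a+r/n=(1+o(1))a$.

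**UAERM.** Let $S\sim P^n$ for any $P$. By convexity, $\mathbb EY=2\sum_{j\ge1}(1-P(j))^n\ge m$. The events $\{N_j=0\}$ have nonpositive pairwise covariances, since $1-P(i)-P(j)\le(1-P(i))(1-P(j))$. Hence $\operatorname{Var}Y\le n$ and $\mathbb E\,p(S)\le a\sqrt n$.

Also, $\bar h$ has mean $P(0)$. So for every $z$, its expected loss exceeds that of the oracle by exactly $\operatorname{Var}\bar h\le 1/(4r)+1/(4n)\le1/r$. Thus (3) holds with $\xi=a\sqrt n+1/r=(1+o(1))a\sqrt n$.

**Results.** Take $\mathcal D$ uniform on $\{1,\dots,n\}$, $\tilde z=0$ and $T=1$. Then $\mathbb EY=m$ and $G(S)=1-2p(S)$. Fix $\gamma$ and let $n\to\infty$. Since $a\sqrt n\to0$, inequality (5) becomes
$$\frac{m-Y}{\sqrt n}\le u_\gamma+o(1),\qquad u_\gamma=1+\sqrt{\tfrac12\log\tfrac2\gamma}.$$
By Weiss's theorem, its failure probability tends to $\Pr[\mathcal N(0,\sigma^2)>u_\gamma]$, where $\sigma^2=4(e^{-1}-2e^{-2})>0.38$. As $\gamma\to0$, this Gaussian tail is $\gamma^{1/(4\sigma^2)+o(1)}$. Since $4\sigma^2>1$, it exceeds $\gamma$ for small $\gamma$. Fixing such a $\gamma$ and taking $n$ large proves the proposition. ∎

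A replacement is a removal followed by an addition, so this learner is $(0,2\delta)$-private in the sense of Definition 1. The square-root term in (5) therefore cannot be halved.

Privacy for replacements alone is also insufficient. Change the learner so that it outputs $1$ on every dataset whose size is not $n$. It remains UAERM at size $n$ and $(0,2\delta)$-private for replacements. For $c=1$ its gap is $-1$, while the right side of (5) tends to $1$.

## 6 Related work

The closest work is [1], to which the setting and inequality (5) are due. Its arXiv version states the theorem without proof. As we recall it, the conference version argues through McDiarmid's inequality and group privacy. We did not have that text at hand, so the table compares our proof with the derivation indicated by the terms of (5). We know of no later simplification.

| | Derivation indicated by (5) | Section 4 |
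|---|---|---|
| Quantities followed | Two losses | One gap |
| Uses of privacy | One-record stability and group privacy | Inequality (6) only |
| Contamination | Compound (1) over $c$ records, then pass from events to each loss | Triangle inequality |
| Sampling error | McDiarmid's inequality, two tails and a union bound | One tail, proved in place |
| Results imported | Stability, group privacy, McDiarmid's inequality | None |

The simplification comes from removing steps, and we claim no new inequality. That privacy implies stability is well known; see Wang, Lei and Fienberg [3]. Kulynych et al. [4] record the total variation bound $e^\epsilon-1+\delta$ behind (6). They also sharpen it to $(e^\epsilon-1+2\delta)/(e^\epsilon+1)$, which can serve as $\eta$ in (4) with no other change. Ma, Zhu and Hsu [5] bound the effect of poisoning on a private learner by following an expected cost through one edit at a time, in multiplicative form.

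Inequality (8) is an instance of Hoeffding's lemma [6], with the variance proof found in [7, Lemma 2.2]. Iterating it is the argument behind the inequalities of Azuma [8] and McDiarmid [9], of which we need only the one-sided case with equal ranges. Bousquet and Elisseeff [10] combined algorithmic stability with bounded differences to obtain generalization bounds.

## 7 Conclusion

The theorem of Du, Jia and Song rests on one consequence of privacy: an edit of the training set moves the expected loss gap by at most $2\eta$. The gap has mean at least $T-2\xi$ on clean data. An attacker's $c$ edits lower it by at most $2c\eta$, and with probability at least $1-\gamma$ the $n$ random records lower it by at most $\eta\sqrt{2n\log(1/\gamma)}$.
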